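# Generating Batches of Unimodal Variates Via Hidden Patches

Claude

*Autonomous unpublished manuscript*

**Abstract — Zusammenfassung**

**Generating Batches of Unimodal Variates Via Hidden Patches.** How often must a density on $\mathbb R^d$ be evaluated in order to generate $n$ independent variates from it exactly? We consider unnormalized densities with convex level sets for which a mode, a linear lower bound on a simplex at the mode, and a polynomial tail bound are known. The dimension is fixed, arithmetic is exact, and only evaluations are counted. Up to logarithmic factors, the optimal expected number of evaluations for the worst density is $n^{1/3}$ for $d=1$, $n^{3/7}$ for $d=2$, and $n^{(d-1)/(d+1)}$ for $d\ge3$. Acceptance–rejection with squeezes needs at least order $n^{(d+1)/(d+3)}$. For the log–concave members of the class the optimal exponent is $(d-1)/(d+1)$ for every $d\ge2$. The generator splits the density into small patches and accounts for most of them without finding out where they are.

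*AMS Subject Classification:* 65C10, 65Y20, 52A27.

*Keywords and Phrases:* Random variate generation, unimodal density, log–concave density, global cost, patchwork.

**Erzeugung großer Stichproben aus unimodalen Dichten.** Wir betrachten in fester Dimension $d$ unnormierte Dichten mit konvexen Niveaumengen. Bekannt seien ein Modus, eine lineare untere Schranke auf einem Simplex am Modus und eine polynomiale Schranke für das Abklingen. Bei exakter Arithmetik erfordern $n$ exakte Zufallsvektoren für die ungünstigste Dichte, bis auf logarithmische Faktoren, im Mittel $n^{1/3}$ ($d=1$), $n^{3/7}$ ($d=2$) bzw. $n^{(d-1)/(d+1)}$ ($d\ge3$) Dichteauswertungen. Für die log–konkaven Dichten der Klasse ist der Exponent $(d-1)/(d+1)$ für alle $d\ge2$ optimal.

## 1 Introduction

Fast generators for beta, gamma and similar distributions owe much of their speed to the density evaluations which they avoid. The patchwork rejection of Minh [19] and Zechner & Stadlober [20] is typical. It rearranges the region under a unimodal function with known mode, accepts points in large rectangles at once, and protects the remaining tests by squeezes. This raises the question of how many evaluations are really needed when unimodality is all that is known about the shape. We answer it in every dimension, up to logarithmic factors, under the conditions (1) below.

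Much is known about the cost of a single variate. Generators with bounded expected time are surveyed by Devroye [4], and loop–free ones have recently been found by Greaves [11] and Devroye [7]. Multivariate hats are constructed in [6] and [18], and the evaluations needed for a first sample are studied in [2] and [3]. The total number of evaluations for $n$ variates was called the *global cost* by Devroye [5]. He showed that it can be made sublinear for several classes, among them the bounded monotone densities on $[0,1]$. There a table of $m$ values gives a hat and a squeeze with cost $m+O(n/m)$, which is of order $\sqrt n$ for the best $m$. For univariate log–concave densities Gilks & Wild [10] observed growth like $n^{1/3}$. Achddou et al. [1] study the minimax number of rejections for Hölder densities when every trial is evaluated.

For $R\ge2$ let $\mathcal U_d(R)$ be the class of Borel functions $f:\mathbb R^d\to[0,1]$ whose level sets $\{f>t\}$ are convex and which satisfy

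$$f(x)\ge 1-(x_1+\dots+x_d)\quad(x\in[0,\infty)^d),\qquad f(x)\le (R/|x|)^{d+1}\quad(x\neq0). \tag{1}$$

Thus the origin is a mode. Jumps are allowed, and the support is unknown. Let $\mathcal L_d(R)$ consist of the log–concave members of $\mathcal U_d(R)$.

Every upper semicontinuous log–concave density lies in some $\mathcal L_d(R)$ after rescaling and an affine change of variables. It suffices to move a mode to the origin and to choose basis vectors in $\{f\ge f(0)/e\}$. This covers all beta and Dirichlet densities with parameters at least $1$.

A *generator* for a class $\mathcal C$ is given $n,d,R$ and independent uniforms. It computes exactly with real numbers and may evaluate $f$ at points of its choice. For every $f\in\mathcal C$ it must stop almost surely and deliver $n$ independent vectors with density $f/\int f$. Let $C_n(\mathcal C)$ be the infimum over all generators of the supremum over $f\in\mathcal C$ of the expected number of evaluations. Constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on $d$.

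**Theorem 1** *Let $d\ge1$, $R\ge2$ and*
$$\alpha=\max\Big(\frac{d+1}{d+5},\ \frac{d-1}{d+1}\Big).$$
*Then $C_n(\mathcal U_d(R))=O(n^{\alpha}\ln^7(nR))$, and $C_n(\mathcal U_d(R))\gtrsim n^\alpha$ for $n\ge n_0(d)$.*

**Theorem 2** *Let $d\ge2$ and $R\ge2$. The same two bounds hold for $\mathcal L_d(R)$ with $(d-1)/(d+1)$ in place of $\alpha$.*

The lower bound in Theorem 2 uses only uniform distributions on convex bodies. For $d\ge3$ the whole class $\mathcal U_d(R)$ is therefore no more expensive than these distributions, apart from logarithms. Up to logarithms, the cost in Theorem 2 is also $n$ times the minimax squared Hellinger risk of log–concave density estimation [12], [15]. The lower bounds concern generators which must work for a whole class. We make no claim about running time.

Our method reverses the cutting of [20]. Instead of moving the uncertain parts of the region under $f$, we cut from the immediate acceptance region one piece for each uncertain patch, with the same base. The random number of points in this piece can usually stand in for the number of points in the piece and the patch together. The difficulty is that the positions and shapes of the patches are unknown, and that the patches overlap. Convexity allows us to keep the pieces disjoint and to find the few patches which need attention.

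Section 2 describes the technique and constructs the patches. Section 3 develops the sampling method, and Section 4 states the algorithm. The lower bounds and the comparison with squeeze methods follow in Section 5. The planar log–concave case is treated in the appendix.

## 2 The Method of Hidden Patches

### 2.1 General Technique

Write $\Pi(\varphi)$ for a Poisson point process with integrable intensity $\varphi$. We use the standard rules for superposing, thinning and mapping such processes [13]. Given their number, the points of $\Pi(\varphi)$ in random order are independent with density $\varphi/\int\varphi$.

A quantity is *known* if it is available without further evaluations. If a hat $\bar\varphi\ge\varphi$ is known, thinning $\Pi(\bar\varphi)$ yields $\Pi(\varphi)$ with $\int\bar\varphi$ evaluations of $\varphi$ on average [17]. We call this *plain rejection*.

Let $\pi_M(i)=e^{-M}M^i/i!$. A Poisson variable $K$ with mean $M$ satisfies the Chernoff bound

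$$P(K<M-\tau\sqrt M)\le e^{-\tau^2/2},\qquad \tau\ge0. \tag{2}$$

**Lemma 1** *Let $M>0$, $\tau\ge0$ and $0\le\Delta\le\sqrt M$. For every nonnegative integer $i\ge M-\tau\sqrt M$,*
$$\pi_{M+\Delta}(i)\ \ge\ e^{-(\tau+1)\Delta/\sqrt M}\,\pi_M(i).$$

*Proof.* Put $x=\Delta/M$. Since $x-x^2/2\le\ln(1+x)\le x$,
$$\ln\frac{\pi_M(i)}{\pi_{M+\Delta}(i)}=\Delta-i\ln(1+x)\le\Delta-(M-\tau\sqrt M)\ln(1+x)\le\frac{\Delta^2}{2M}+\frac{\tau\Delta}{\sqrt M}.\qquad\square$$

Now let $D$ be a known box and let $\mu,\beta>0$ be known. Suppose that the unknown function determines a finite sum
$$\varphi=\sum_P w_P\,\mathbf 1_{A_P}.$$
Its terms are the *patches*. Each has a weight $w_P\ge0$ and a base $A_P\subset D$ of positive volume.

**Lemma 2** *Suppose that the following holds with known numbers $N,s\ge2$ and $\gamma\ge1$.*

(i) *Each patch has a* slot *$A_P\times V_P$, where $V_P\subset[0,\beta)$ is an interval of length $a_P>0$. The slots are pairwise disjoint and belong to a known family $\mathcal E$ of at most $N$ Borel subsets of $D\times[0,\beta)$.*

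(ii) *Each patch has a* label *$L_P\subset[0,1)^2$, which is a product of two half–open intervals. The labels are pairwise disjoint, and*
$$w_P\sqrt{\mu\,\mathrm{vol}(A_P)/a_P}\ \le\ s\cdot\mathrm{area}(L_P). \tag{3}$$

(iii) *Given a point of $[0,1)^2$, at most $\gamma$ evaluations decide whether it lies in a label. If it does, they reveal the weight, base, slot and label of that patch.*

(iv) *At most $N$ evaluations reveal all patches.*

*Then $\Pi(\mu(\beta\mathbf 1_D+\varphi))$ can be generated with $O(\gamma s\ln(sN))$ evaluations on average.*

*Proof.* Let $\Gamma$ be the union, within $[0,1)^2$, of the grids $2^{-i}\mathbb Z\times2^{-i'}\mathbb Z$ with $i,i'\ge0$ and $i+i'=\lceil\log_2s\rceil+1$. It has $O(s\ln s)$ points. It meets every label of area greater than $1/s$: if the first side has length in $[2^{-i},2^{1-i})$, then the second is longer than $2^{i-1}/s\ge2^{-i'}$.

Put $\tau=2\sqrt{\ln N}$. Generate independent Poisson processes $\Xi$, with intensity $\mu$ on $D\times[0,\beta)$, and $\Theta$, with intensity $(\tau+1)s$ on $[0,1)^2$. Call $E\in\mathcal E$ *deficient* if it contains fewer than $M-\tau\sqrt M$ points of $\Xi$, where $M=\mu\,\mathrm{vol}(E)$. Call a patch *open* if its slot is deficient or its label meets $\Gamma\cup\Theta$.

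If some member of $\mathcal E$ is deficient, we reveal all patches by (iv). By (2) this has probability at most $1/N$. Otherwise we apply (iii) to the points of $\Gamma\cup\Theta$. In both cases all open patches become known, and the expected number of evaluations is as claimed.

For a patch $P$ put $M=\mu a_P\,\mathrm{vol}(A_P)$ and $\Delta=\mu w_P\,\mathrm{vol}(A_P)$. Let $\theta=0$ if $L_P$ meets $\Gamma$, and $\theta=\exp(-(\tau+1)s\cdot\mathrm{area}(L_P))$ otherwise. The probability that $P$ is not open and has $i$ points in its slot is
$$r_P(i)=\theta\,\pi_M(i)\,\mathbf 1\{i\ge M-\tau\sqrt M\}.$$
If $\theta>0$, then (3) gives $\Delta/\sqrt M\le s\cdot\mathrm{area}(L_P)\le1$. By Lemma 1, $r_P\le\pi_{M+\Delta}$ in all cases.

For every open patch delete the points of $\Xi$ in its slot. Draw a new count with probabilities proportional to $\pi_{M+\Delta}-r_P$, and insert that many independent uniform points of the slot. Finally project all points to $D$.

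The total mass of $\pi_{M+\Delta}-r_P$ equals the probability that $P$ is open. Hence the final count in the slot has law $\pi_{M+\Delta}$. This step is the acceptance–complement principle of Kronmal & Peterson [14]. Given the count, the points are independent and uniform, so the slot contributes $\Pi(\mu(a_P+w_P)\mathbf 1_{A_P})$.

This contribution depends only on $\Xi$ in the slot, $\Theta$ in the label, and fresh random numbers. Since slots and labels are disjoint, the contributions are independent of each other and of the points outside all slots. The latter project to $\Pi(\mu(\beta\mathbf 1_D-\sum_Pa_P\mathbf 1_{A_P}))$. Superposition completes the proof. $\square$

### 2.2 Application to Convex Level Sets

Put $k=d-1$ and write points as $(y,z)\in\mathbb R^k\times\mathbb R$. A *profile* is a Borel function $F:\mathbb R^k\times\mathbb R\to[0,1]$, nondecreasing in $z$, such that for each $t\in[0,1)$ the level surface
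$$g_t(y)=\inf\{z:F(y,z)>t\}$$
is nonnegative, convex and $1$–Lipschitz, with $g_t(0)\le1$. Note that $g_t$ is nondecreasing in $t$. Unimodal functions will be reduced to profiles in Section 3.3. We approximate each level surface by affine pieces on dyadic cubes, in the spirit of wedgelets [8].

**Cubes.** At *scale* $j\ge0$ put $\rho=2^{-j}$ and $h=\rho^2$, and tile $[-1,1)^k$ by half–open cubes $Q$ of side $\rho$. For $k=0$ there is one cube, a point of volume $1$. Fix a simplex $\Sigma\supset[-\frac12,\frac12]^k$, and put $\Sigma_Q=c+\rho\Sigma$, where $c$ is the center of $Q$.

For $j\ge1$ let $Q'$ be the parent cube of scale $j-1$. Then $\Sigma_Q\subset\Sigma_{Q'}$, because $\Sigma_Q$ arises by contracting $\Sigma_{Q'}$ towards a vertex of $Q'$. Fix an integer $B$, depending only on $d$, so large that
$$X_Q=\mathrm{conv}\{c,\ c\pm B\rho e_1,\dots,c\pm B\rho e_k\}$$
contains $\Sigma_{Q'}$ and $c+2(Q-c)$.

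**Records.** The integer $G_{t,j}(y)=\min\{i\in\mathbb Z:F(y,ih)>t\}$ satisfies

$$g_t\le hG_{t,j}\le g_t+h,\qquad G_{t,j}(y)=i\iff F(y,(i-1)h)\le t<F(y,ih). \tag{4}$$

For bounded $y$ it is found by bisection with $O(j+1)$ evaluations. Let $\ell_{t,Q}$ be the affine function which equals $h(G_{t,j}+1)$ at the vertices of $\Sigma_Q$.

For $j\ge1$ the *record* of $(t,Q)$ is the following list of $4d-1$ integers:

- the values of $G_{t,j}$ at the vertices of $\Sigma_Q$, at $c$, and at the points $c\pm B\rho e_i$;
- the values of $G_{t,j-1}$ at the vertices of $\Sigma_{Q'}$.

The record determines $\ell_{t,Q}$, $\ell_{t,Q'}$ and the numbers
$$\kappa_i=G_{t,j}(c+B\rho e_i)-2G_{t,j}(c)+G_{t,j}(c-B\rho e_i)+3,\qquad \kappa=\kappa(t,Q)=\max_i\kappa_i.$$
For $k=0$ put $\kappa=1$. In [20] the sign of such a symmetric difference decides whether a reflection is admissible. Here its size bounds the thickness of a patch.

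**Lemma 3** *Let $j\ge1$. Then $1\le\kappa_i=O(1/\rho)$, and there is an affine function $a$ with $0\le g_t-a\le\kappa h$ on $X_Q$. Moreover*

$$g_t<\ell_{t,Q}<\ell_{t,Q'}\le g_t+9\kappa h\qquad\text{on }Q. \tag{5}$$

*Proof.* The difference $g_t(c+B\rho e_i)-2g_t(c)+g_t(c-B\rho e_i)$ lies in $[0,2B\rho]$. By (4) it differs from $(\kappa_i-3)h$ by at most $2h$. This gives the bounds on $\kappa_i$ and shows that the difference is at most $\kappa h$.

Let $a$ be a supporting affine function of $g_t$ at $c$. The function $g_t-a$ is convex and nonnegative, and its values at $c\pm B\rho e_i$ add up to the difference above. Hence it is at most $\kappa h$ on $X_Q$.

By convexity, $\ell_{t,Q}\ge g_t+h$ on $\Sigma_Q$ and $\ell_{t,Q'}\ge g_t+4h$ on $\Sigma_{Q'}$. At the vertices of $\Sigma_Q$ we have $\ell_{t,Q}\le g_t+2h<\ell_{t,Q'}$. At the vertices of $\Sigma_{Q'}$ we have $\ell_{t,Q'}\le g_t+8h\le a+9\kappa h$. Inequalities between affine functions extend from the vertices to the simplex, and $a\le g_t$. This proves (5). $\square$

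**Patches.** Let $D=[-1,1)^k\times[0,z_0]$, where the constant $z_0\ge\sqrt d$ bounds every $\ell_{t,Q}$ on its cube. On $D$ define
$$F_j(y,z)=\int_0^1\mathbf 1\{z\ge\ell_{t,Q}(y)\}\,dt,$$
where $Q$ is the cube of scale $j$ containing $y$.

For each $Q$ of scale $j\ge1$, (4) shows that $[0,1)$ splits into finitely many half–open intervals $T$, one for each record that occurs. The pair $(Q,T)$ defines a patch with weight $|T|$ and base
$$A=\{(y,z):\ y\in Q,\ \ell_{t,Q}(y)\le z<\ell_{t,Q'}(y)\},\qquad t\in T.$$
By (5),

$$F_j-F_{j-1}=\sum_{(Q,T)}|T|\,\mathbf 1_A,\qquad 0<\mathrm{vol}(A)\le9\kappa\rho^{d+1}. \tag{6}$$

The next two lemmas supply slots and labels for the patches of one scale $j\ge1$.

**Lemma 4** *For any $\beta>0$ the patches of scale $j$ have pairwise disjoint slots in $D\times[0,\beta)$ with heights $a_P\gtrsim\beta/(j\kappa)$. Each slot is determined by the cube and the record.*

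*Proof.* The *class* of a patch is the least $m\ge0$ with $\kappa\le2^m$. There are $O(j)$ possible classes. The *rank* of a patch is the sum of the entries of its record. All entries are nondecreasing in $t$, so different patches over the same cube have different ranks.

Suppose that two patches of class $m$, belonging to levels $t<t'$, have a common point $(y,z)$. They lie over the same cube $Q$. Put $\eta=2^mh$ and $u=g_{t'}-g_t\ge0$. By (5), $u(y)\le9\eta$. By Lemma 3, $u$ differs from an affine function by at most $\eta$ on $X_Q$. Therefore
$$u(p)\le u(p)+u(p')\le2u\Big(\frac{p+p'}2\Big)+4\eta,\qquad p,p'\in X_Q.$$
Reflecting $c$ at $y$ gives $u(c)\le22\eta$. Reflecting any $p\in X_Q$ at $c$ then gives $u(p)\le48\eta$. By (4), corresponding entries of the two records differ by at most $49\cdot2^m$. So the ranks differ by less than $200d\,2^m$.

Divide $[0,\beta)$ equally among the possible classes, and divide the part of class $m$ into $200d\,2^m$ equal intervals. Give each patch the interval numbered by its rank modulo $200d\,2^m$. Different patches with the same interval then have disjoint bases. Since $2^m<2\kappa$, the heights are as stated. $\square$

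**Lemma 5** *There are a known $W=O(\rho^{-k})$ and half–open intervals $I(t,Q)\subset[0,W)$ of length $\kappa(t,Q)$, determined by the cube and the record, which are pairwise disjoint for each fixed $t$. Given $(t,v)\in[0,1)\times[0,W)$, $O(j^2)$ evaluations find the cube with $v\in I(t,Q)$, together with its record and interval $T$, or show that there is none.*

*Proof.* For $k=0$ take $W=1$ and $I=[0,1)$. Let $k\ge1$ and fix a direction $i$. Group the cubes into *rows*, in which the centers differ by integer multiples of $B\rho e_i$. There are $O(\rho^{1-k})$ rows. Put
$$E(c)=G_{t,j}(c+B\rho e_i)-G_{t,j}(c)+\frac{3c_i}{B\rho}.$$
Then $E(c)-E(c-B\rho e_i)=\kappa_i\ge1$. Along a row the intervals $[E(c-B\rho e_i),E(c))$ therefore follow one another. Since $g_t$ is $1$–Lipschitz, they lie in a known segment of length $O(1/\rho)$.

Lay copies of this segment end to end, one for each direction and row, to form $[0,W)$. Let $I(t,Q)$ be the interval of $Q$ for the first direction with $\kappa_i=\kappa$.

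A value $v$ specifies a direction and a row. Bisection along the row finds the only possible cube from $O(j)$ values of $E$, each costing $O(j)$ evaluations. Its record decides whether $v\in I(t,Q)$, and (4) yields $T$. $\square$

## 3 Sampling Method

### 3.1 Sampling from a Raised Profile

We first place the profile on a pedestal of height $1$, from which the slots are cut.

**Proposition 1** *For a profile $F$ and $\mu\ge2$, the process $\Pi(\mu(1+F)\mathbf 1_D)$ can be generated with $O(\mu^\alpha\ln^5\mu)$ evaluations on average.*

*Proof.* Put $j_0=\lceil(\log_2\mu)/(d+5)\rceil$ and $J=\lceil(\log_2\mu)/(d+1)\rceil$. On $D$,

$$1+F=\Big(\frac{j_0}J+F_{j_0}\Big)+\sum_{j=j_0+1}^{J}\Big(\frac1J+F_j-F_{j-1}\Big)+(F-F_J). \tag{7}$$

We generate an independent process for each term.

*The first term.* At scale $j_0$ evaluate $F$ above all vertices of all simplices $\Sigma_Q$, at the $O(1/h)$ relevant multiples of $h$. By (4) this makes $F_{j_0}$ known. The cost is $O(\rho^{-(d+1)})=O(\mu^{(d+1)/(d+5)})$.

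*The term of scale $j$.* Apply Lemma 2 to (6) with $\beta=1/J$ and the slots of Lemma 4. The label of $(Q,T)$ is $T\times W^{-1}I(t,Q)$, where $t\in T$. These labels are disjoint and have area $|T|\kappa/W$. Since $a_P\gtrsim1/(J^2\kappa)$, the left side of (3) is
$$O\big(|T|\,\kappa\,J\sqrt{\mu\rho^{d+1}}\big).$$
So (3) holds with
$$s=2+O\big(WJ\sqrt{\mu\rho^{d+1}}\big)=2+O\big(J\mu^{1/2}\rho^{(3-d)/2}\big).$$
The expression $\mu^{1/2}\rho^{(3-d)/2}$ is monotone in $j$. It has order $\mu^{(d+1)/(d+5)}$ at $j_0$ and order $\mu^{(d-1)/(d+1)}$ at $J$. Thus $s=O(J\mu^\alpha)$.

Lemma 5 gives (iii) with $\gamma=O(J^2)$. The entries of a record are integers of size $O(1/h)$. Listing all cubes and all conceivable records therefore gives a family $\mathcal E$ with $\mu^{O(1)}$ members. A complete table, as for the first term, reveals all patches with $O(\mu)$ evaluations. Hence we may take $N=\mu^{O(1)}$. One scale costs $O(J^4\mu^\alpha)$, and there are at most $J$ scales.

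*The last term.* At scale $J$ consider the slabs
$$H(t,Q)=\{(y,z):\ y\in Q,\ \ell_{t,Q}(y)-9\kappa h\le z<\ell_{t,Q}(y)\},$$
which have volume $9\kappa\rho^{d+1}$. By (5), $F>t$ above the slab and $F\le t$ below it. Hence
$$(F-F_J)(y,z)=\int_0^1\mathbf 1\{(y,z)\in H(t,Q),\ F(y,z)>t\}\,dt,\qquad y\in Q.$$
Generate Poisson points $(t,v)$ in $[0,1)\times[0,W)$ with intensity $9\mu\rho^{d+1}$. If $v\in I(t,Q)$ for some $Q$, draw a uniform point of $H(t,Q)$ and keep it if $F>t$ there.

For each $Q$ the levels $t$ arrive at rate $\mu\,\mathrm{vol}(H(t,Q))$. So the kept points form $\Pi(\mu(F-F_J)\mathbf 1_D)$. The cost is $O(J^2\mu\rho^{d+1}W)=O(J^2\mu^{(d-1)/(d+1)})$. $\square$

### 3.2 Removing the Pedestal by Squeezes

**Proposition 2** *For a profile $F$ and $\mu\ge2$, the process $\Pi(\mu F\mathbf 1_D)$ can be generated with $O(\mu^\alpha\ln^6\mu)$ evaluations on average.*

*Proof.* For $1\le i\le\lceil\log_2\mu\rceil$ the function $F^{(i)}=\min(1,(2^iF-1)_+)$ is a profile. On the band $\{2^{-i}<F\le2^{1-i}\}$ we have $F=2^{-i}(1+F^{(i)})$. Generate $\Pi(\mu(1+F^{(i)})\mathbf 1_D)$ by Proposition 1, keep each point with probability $2^{-i}$, and discard the points outside the band.

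This requires the test $F>t$ at all points, for at most two levels $t<1$. For such a level compute the records of all cubes of scale $J$, using $O(J\rho^{-k})=O(J\mu^{(d-1)/(d+1)})$ evaluations. The slabs $H(t,Q)$ are then known, and only points inside them need an evaluation. By Lemma 5 their total volume is at most $9\rho^{d+1}W=O(\rho^2)$. They contain $O(\mu^{(d-1)/(d+1)})$ points on average.

Outside all bands we have $\mu F\le1$, and plain rejection costs $O(1)$. $\square$

For $d\ge3$ the exponents in Theorems 1 and 2 agree. For $d=2$ we need the following improvement, which is proved in the appendix.

**Proposition 3** *Let $d=2$ and $\mu\ge2$. Let $F$ be a profile which vanishes for $z<1/24$, and suppose that $z\ln F(y,z)$ is concave for $z>0$. Then $\Pi(\mu F\mathbf 1_D)$ can be generated with $O(\mu^{1/3}\ln^6\mu)$ evaluations on average.*

### 3.3 Layers, Top and Tails

The level sets of $f\in\mathcal U_d(R)$ may have very different shapes. We cut $f$ horizontally into layers within which they are comparable. Put
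$$b=4d(d+1),\qquad\varepsilon=(2nR^d)^{-(d+1)}.$$
The *coordinates of a simplex* are affine coordinates in which it is regular and has the unit ball as its inscribed ball. The following construction uses the familiar device of rounding a convex set by enlarging a simplex [16].

**Lemma 6** *With $O(\ln(nR))$ evaluations one finds levels $1-\varepsilon=t_0\ge t_1\ge\dots\ge t_r=\varepsilon$ and simplices $S_0,\dots,S_{r-1}$, where $r=O(\ln(nR))$, with the following property. If $t_i>t_{i+1}$, then the layer*
$$f_i=\frac{(\min(f,t_i)-t_{i+1})_+}{t_i-t_{i+1}}$$
*equals $1$ on $S_i$ and, in the coordinates of $S_i$, vanishes outside the ball of radius $b$.*

*Proof.* Start with $S_0=\mathrm{conv}\{0,\varepsilon e_1,\dots,\varepsilon e_d\}$. By (1), $f\ge t_0$ on $S_0$.

Suppose that $f\ge t_i>\varepsilon$ on $S_i$. In the coordinates of $S_i$ evaluate $f$ on a fixed finite $\frac12$–net of the sphere of radius $b/2$. Let $x$ be a net point with the largest value, and put
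$$t_{i+1}=\max(\varepsilon,\min(t_i,f(x))).$$
Stop if $t_{i+1}=\varepsilon$. The vertices of $S_i$ have norm $d$, while $|x|=2d(d+1)$. So some barycentric coordinate of $x$ has modulus at least $2$. Replacing the corresponding vertex by $x$ gives a simplex $S_{i+1}$ of at least twice the volume, on which $f\ge t_{i+1}$.

In the original coordinates all simplices lie in the ball of radius $R\varepsilon^{-1/(d+1)}$. Hence the procedure stops after $O(\ln(nR))$ steps.

If $t_{i+1}<t_i$, the convex set $\{f>t_{i+1}\}$ contains $S_i$ but no net point. If it contained a point $x'$ of norm $b$, it would contain the ball of radius $\frac12$ about $x'/2$, and thus a net point. So it lies in the ball of radius $b$. $\square$

**From a layer to profiles.** Use the coordinates of $S_i$, and split $\mathbb R^d$ into the $2d$ cones over the facets of $[-1,1]^d$. By symmetry consider the cone of points
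$$x=(y,1)/z,\qquad y\in[-1,1)^k,\ z>0,$$
on which $dx=z^{-(d+1)}\,dy\,dz$. For all $y\in\mathbb R^k$ put $F(y,z)=f_i((y,1)/z)$ if $z>0$, and $F(y,z)=0$ otherwise.

Then $g_t(y)$ is the Minkowski functional of $\{f_i>t\}$ at $(y,1)$. This set is convex and contains the unit ball, so $F$ is a profile. Moreover $F=0$ for $z<1/b$, and $F=1$ on the part of the cone with $z>z_0$.

Now let $\mu_i>0$ be given. On the part with $z>z_0$ the intensity $\mu_if_i$ is known. For the rest of the cone put $\mu=\max(2,b^{d+1}\mu_i)$ and generate $\Pi(\mu F\mathbf 1_D)$. Keep each point with probability $\mu_iz^{-(d+1)}/\mu$ and map it back. The $2d$ cones together yield $\Pi(\mu_if_i)$.

If $f$ is log–concave, then so is $f_i$, because $u\mapsto\ln(e^u-t)$ is concave and increasing. The function $z\ln F(y,z)$ is a restriction of the perspective of $\ln f_i$, and is therefore concave. For $d=2$ we have $b=24$, so Proposition 3 applies.

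**Top and tails.** The part of $f$ not covered by the layers is
$$f^*=f-\sum_i(t_i-t_{i+1})f_i=\min(f,\varepsilon)+(f-1+\varepsilon)_+,$$
where the sum extends over the layers with $t_i>t_{i+1}$. It has the known hat $2\min(\varepsilon,(R/|x|)^{d+1})$, whose integral is

$$O(R^d\varepsilon^{1/(d+1)})=O(1/n). \tag{8}$$

## 4 Algorithm UHP

The algorithm UHP (**U**nimodal sampling with **H**idden **P**atches) combines these routines.

**Algorithm UHP** ($f\in\mathcal U_d(R)$, batch size $n$)

*Initialization:*

Compute the levels $t_i$ and simplices $S_i$ of Lemma 6. Set
$$Z=\sum_i(t_i-t_{i+1})\,\mathrm{vol}(S_i),\qquad\lambda=\frac{2n}{\max(Z,\,1/(d+1)!)}.$$

*Generation:*

1. Layers. For each $i$ with $t_i>t_{i+1}$ generate $\Pi(\lambda(t_i-t_{i+1})f_i)$ by Section 3.3 and Proposition 2. For the class $\mathcal L_2(R)$ use Proposition 3 instead.
2. Top and tails. Generate $\Pi(\lambda f^*)$ by plain rejection.
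3. Count. If Steps 1 and 2 have produced fewer than $n$ points, discard them and go to 1.
4. Delivery. Put the points in uniformly random order and deliver the first $n$.

*Proof of the upper bounds in Theorems 1 and 2.* Steps 1 and 2 produce $\Pi(\lambda f)$, and Step 3 looks only at its number of points. So the delivered vectors are independent with density $f/\int f$.

We have $\int f\ge Z$ by Lemma 6 and $\int f\ge1/(d+1)!$ by (1). Hence $\lambda\int f\ge2n$. By (2), Step 3 rejects with probability at most $e^{-1/4}$. By Wald's identity it suffices to bound the expected cost of one pass.

Since $\lambda=O(n)$, Step 2 costs $O(1)$ by (8). In the coordinates of $S_i$ the $i$th layer has intensity $\mu_if_i$ with
$$\mu_i=O\big(\lambda(t_i-t_{i+1})\,\mathrm{vol}(S_i)\big)=O(\lambda Z)=O(n).$$
There are $O(\ln(nR))$ layers, so Propositions 2 and 3 give the stated bounds. $\square$

*Remark.* The number of variates need not be known in advance. Independent batches of sizes $1,2,4,\dots$ form an infinite stream whose first $n$ members obey the same bounds.

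## 5 Lower Bounds and Comparison with Squeeze Methods

The lower bounds remain valid if the joint law of the output may differ from the correct one by $1/10$ in total variation. They rest on a standard indistinguishability argument.

**Lemma 7** *Let $f^0,f^1,\dots,f^N$ belong to the class, where $f^i=f^0$ outside $C_i$ and the Borel sets $C_1,\dots,C_N$ are disjoint. Suppose that for each $i\ge1$ the laws of $n$–samples from $f^0$ and $f^i$ have total variation distance at least $1/2$. Then every generator with error at most $1/10$ uses at least $3N/10$ evaluations on average for $f^0$.*

*Proof.* Run the generator on $f^0$ and on $f^i$ with the same uniforms. The outputs agree unless the first run evaluates at a point of $C_i$. This event therefore has probability at least $\frac12-\frac2{10}$. Sum over $i$. $\square$

We perturb on spherical caps, as is customary in entropy and estimation bounds for convex sets [9], [12]. For $1\le r\le2$, small $h>0$ and a unit vector $u$ put
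$$C(r,h,u)=\{x:\ |x|<r+h,\ \langle x,u\rangle>r\}.$$
This cap lies in the shell $r<|x|<r+h$. Its volume is $\asymp v$, where $v=h^{(d+1)/2}$, and its angular radius is $O(\sqrt h)$. Hence each shell contains $\gtrsim h^{-(d-1)/2}$ disjoint caps.

*Proof of the lower bounds in Theorems 1 and 2.*

(a) Let $f^0$ be the indicator of the open ball of radius $2$. Take $r=2-h$, and choose $h\asymp n^{-2/(d+1)}$ so that a cap has probability $1/n$. Obtain $f^i$ by removing the $i$th cap. All these functions belong to $\mathcal L_d(R)$ for large $n$.

An $n$–sample from $f^0$ meets the cap with probability at least $1-1/e$, and a sample from $f^i$ never does. Lemma 7 gives the bound $n^{(d-1)/(d+1)}$ for both classes.

(b) Let $f^0(x)=(1-|x|/2)_+$. Use the shells with $r=1,1+h,1+2h,\dots$ and $r+h\le3/2$. Together they contain $N\gtrsim1/v$ disjoint caps. Obtain $f^i$ by lowering $f^0$ on the $i$th cap to the constant $1-(r+h)/2$. Each nonempty level set of $f^i$ with $t\ge0$ is a ball or the intersection of a ball with a half–space. Thus $f^i\in\mathcal U_d(R)$.

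On $C(r,h/2,u)$ the function has been lowered by at least $h/4$, so $\int(f^0-f^i)\gtrsim hv$. The probabilities of the cap under the two normalized densities are $O(v)$ and differ by $\gtrsim hv$. The numbers of sample points in the cap therefore have variances $O(nv)$, and their means differ by $\gtrsim nhv$.

By Chebyshev's inequality the total variation distance is at least $1/2$ once $nh^2v$ exceeds a sufficiently large constant. This holds for a suitable $h\asymp n^{-2/(d+5)}$, and then $N\gtrsim n^{(d+1)/(d+5)}$. Lemma 7 completes the proof. $\square$

By a *squeeze method* we mean a generator which produces its variates one at a time by acceptance–rejection, and which accepts a trial point without evaluating $f$ only if the point lies below a squeeze. Hat and squeeze may be updated between trials. The squeeze must be a lower bound for every member of the class that agrees with the evaluations made so far.

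**Proposition 4** *For large $n$, every squeeze method for $\mathcal U_d(R)$ needs $\gtrsim n^{(d+1)/(d+3)}$ evaluations on average for $f^0(x)=(1-|x|/2)_+$.*

*Proof.* Put $m=\lceil n^{(d+1)/(d+3)}\rceil$. Use the caps of (b) with $h\asymp m^{-2/(d+1)}$ chosen so that $N\ge2m$. After at most $m$ evaluations at least half of the caps are untouched, and on each of these the squeeze is at most $f^i$. A volume $\gtrsim h$ under the graph of $f^0$ then lies above the squeeze.

Given the past and its acceptance, a trial point is uniform under the graph. So the total number $Y$ of evaluations satisfies $EY\gtrsim nh\,P(Y\le m)$. Also $EY\ge m\,P(Y>m)$. Since $nh\asymp m$, the claim follows. $\square$

Table 1: Exponents of $n$ in the global cost.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=5$ |
|---|---|---|---|---|---|
| Squeeze methods for $\mathcal U_d(R)$, at least | 1/2 | 3/5 | 2/3 | 5/7 | 3/4 |
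| Optimal for $\mathcal U_d(R)$ | 1/3 | 3/7 | 1/2 | 3/5 | 2/3 |
| Optimal for $\mathcal L_d(R)$ | not treated | 1/3 | 1/2 | 3/5 | 2/3 |

*Remark.* For $d\ge2$ the first condition in (1) cannot be replaced by $f(0)=1$. Let $f^0$ equal $1$ at the origin, $\frac12$ elsewhere in the unit ball, and $0$ outside. Raise it to $1$ on a thin convex sector of volume $C/n$ with vertex at the origin. The level sets remain convex, and there are order $n$ such sectors which meet only at the origin. For a large constant $C$ the number of sample points in the sector distinguishes the two laws. By Lemma 7 the cost is then at least linear in $n$.

## 6 Appendix

**Proof of Proposition 3**

Put $\Lambda=\lceil\log_2\mu\rceil$ and $\psi(y,z)=z\ln F(y,z)$.

*Step 1: Lipschitz functions on a square.* Let $u:[0,1)^2\to[\frac12,2]$ have a known Lipschitz constant $\eta\le\frac14$, and let $\nu\ge2$. We show that $\Pi(\nu u)$ costs

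$$O\big((1+\eta\sqrt\nu)\ln^3\nu\big). \tag{9}$$

On a dyadic square $Q$ with side $\rho=2^{-j}$ and center $c$ put $u_j=u(c)-\eta\rho$. Both $u-u_j$ and $u_j-u_{j-1}$ take values in $[0,2\eta\rho]$, and $u_0\ge\frac14$. With $K=\lceil\log_4\nu\rceil$,
$$u=\Big(u_0-\frac14\Big)+\sum_{j=1}^K\Big(\frac1{4K}+u_j-u_{j-1}\Big)+(u-u_K).$$
The first term needs one evaluation. Plain rejection for the last term costs $O(\eta\sqrt\nu)$.

For the term of scale $j$ apply Lemma 2 with intensity $\nu$ and $\beta=1/(4K)$. The bases and the labels are the squares $Q$, and the slots are $Q\times[0,\beta)$. The conditions hold with $\gamma=2$, $N=2\cdot4^K$ and $s=2+4\eta\sqrt{K\nu}$. Summing over $j$ gives (9).

*Step 2: A covering by parallelograms.* Let $g=g_{1/\mu}$ and $\delta_0=\mu^{-2/3}$. Consider the $O(\Lambda)$ values $\delta=2^i\delta_0\le z_0$, $i\ge0$. For each of them, bisection gives values $\tilde g$ within $\delta/100$ of $g$ at a cost of $O(\Lambda)$ per value.

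Starting from $[-1,0)$ and $[0,1)$, halve an interval $Q$ with center $c$ and length $\rho$ whenever
$$\tilde g(c-\rho)-2\tilde g(c)+\tilde g(c+\rho)>\delta/10.$$
The corresponding difference of $g$ then exceeds $0.06\,\delta$. These differences are nonnegative, and their sum over all dyadic intervals of length $\rho$ telescopes to at most $2\rho$. So at most $\min(2/\rho,\,34\rho/\delta)$ intervals of that length are halved. The final partition has $O(\delta^{-1/2})$ intervals.

For a final interval the difference of $g$ is at most $0.14\,\delta$. By convexity $g$ is within $0.14\,\delta$ of its chord on $[c-\rho,c+\rho]$. The known chord $a_Q$ of $\tilde g$ therefore satisfies $|g-a_Q|\le\delta/4$ there. Define
$$P=\{y\in Q,\ \tfrac34\delta\le z-a_Q(y)\le\tfrac94\delta\},\qquad P^*=\{|y-c|\le\rho,\ \tfrac12\delta\le z-a_Q(y)\le\tfrac52\delta\}.$$
The parallelogram $P$ contains all points over $Q$ with $\delta\le z-g(y)\le2\delta$, and $P^*$ lies strictly above the graph of $g$.

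Put $\nu_P=1+\mu\,\mathrm{vol}(P)$. For fixed $\delta$ the parallelograms have total area $3\delta$, so Hölder's inequality gives

$$\sum_P\nu_P^{1/3}=O\big(\delta^{-1/3}(\delta^{-1/2}+\mu\delta)^{1/3}\big)=O(\mu^{1/3}). \tag{10}$$

A point of $D$ which lies in no parallelogram has $z<g(y)+\delta_0$. Either $F\le1/\mu$ there, or the point lies in the known strip $|z-a_Q(y)|\le2\delta_0$ belonging to the partition for $\delta_0$. Plain rejection on the uncovered set thus costs $O(\mu^{1/3})$. Finding all partitions costs $O(\Lambda\mu^{1/3})$.

*Step 3: One parallelogram.* Choose affine coordinates in which $P$ is the unit square. Then $P^*$ contains $[-\frac16,\frac76]^2$. On $P^*$ we have $\frac1{24}\le z=O(1)$ and $1/\mu<F\le1$. The concave function $\psi$ is therefore $O(\Lambda)$ there, and hence $O(\Lambda)$–Lipschitz on $[-\frac1{12},\frac{13}{12}]^2$. The function $1/z$ is bounded and $O(1)$–Lipschitz.

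Divide $P$ into $m^2$ equal cells, where $m=\lceil C\Lambda\nu_P^{1/6}\rceil$ and $C$ is a large constant. For the cell with center $c$ compute
$$\omega_c=\sum_{i=1,2}\big(2\psi(c)-\psi(c+2e_i/m)-\psi(c-2e_i/m)\big)\ \ge0.$$
The Lipschitz bound gives $\omega_c=O(\Lambda/m)$. Telescoping along rows and columns gives $\sum_c\omega_c=O(\Lambda)$.

As in Lemma 3, $\psi$ is within $\omega_c$ of an affine function on $\mathrm{conv}\{c\pm2e_i/m\}$, which contains the doubled cell. Let $a$ be the known affine function which agrees with $\psi$ at $c$, $c+2e_1/m$ and $c+2e_2/m$. Then $\psi-a$ is concave and $O(\omega_c)$ on the doubled cell, so it is $O(m\omega_c)$–Lipschitz on the cell. Write
$$F=e^{a/z}\,u,\qquad u=e^{(\psi-a)/z}.$$
If $C$ is large enough, then $\frac12\le u\le2$ on the cell, and the known factor $e^{a/z}$ is at most $2$. After rescaling the cell to the unit square, $u$ has a known Lipschitz constant $\eta_c=O(\omega_c)$, which is at most $\frac14$.

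Apply Step 1 with $\nu=2+2\nu_P/m^2$ and thin by the known factor to obtain the intensity $\mu F$ on the cell. By (9), all cells of $P$ together cost
$$O\big((m^2+\Lambda\sqrt{\nu_P}/m)\,\Lambda^3\big)=O(\Lambda^5\nu_P^{1/3}).$$

Finally, order the parallelograms. From the process on each one discard the points which lie outside $D$ or in an earlier parallelogram. This needs no evaluations. Together with the process on the uncovered set we obtain $\Pi(\mu F\mathbf 1_D)$. By (10), summed over the $O(\Lambda)$ values of $\delta$, the total cost is $O(\Lambda^6\mu^{1/3})$. $\square$

## References

[1] Achddou, J., Lam-Weil, J., Carpentier, A., Blanchard, G.: A minimax near–optimal algorithm for adaptive rejection sampling. arXiv:1810.09390 (2018).

[2] Chewi, S., Gerber, P., Lu, C., Le Gouic, T., Rigollet, P.: Rejection sampling from shape–constrained distributions in sublinear time. Proc. Mach. Learn. Res. *151*, 2249–2265 (2022).

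[3] Chewi, S., de Dios Pont, J., Li, J., Lu, C., Narayanan, S.: Query lower bounds for log–concave sampling. arXiv:2304.02599 (2023).

[4] Devroye, L.: Non–Uniform Random Variate Generation. Springer, New York, 1986.

[5] Devroye, L.: On global costs and Nyquist's theorem in random variate generation. Math. Oper. Res. *14*, 224–236 (1989).

[6] Devroye, L.: Random variate generation for multivariate unimodal densities. ACM Trans. Model. Comput. Simul. *7*, 447–477 (1997).

[7] Devroye, L.: The acceptance–complement method revisited. arXiv:2607.21275 (2026).

[8] Donoho, D. L.: Wedgelets: nearly minimax estimation of edges. Ann. Statist. *27*, 859–897 (1999).

[9] Dudley, R. M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory *10*, 227–236 (1974).

[10] Gilks, W. R., Wild, P.: Adaptive rejection sampling for Gibbs sampling. Applied Statistics *41*, 337–348 (1992).

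[11] Greaves, D.: Extended one–liners for the gamma, Poisson, and binomial distributions. arXiv:2609.11539 (2026).

[12] Kim, A. K. H., Samworth, R. J.: Global rates of convergence in log–concave density estimation. Ann. Statist. *44*, 2756–2779 (2016).

[13] Kingman, J. F. C.: Poisson Processes. Oxford University Press, Oxford, 1993.

[14] Kronmal, R. A., Peterson, A. V.: A variant of the acceptance–rejection method for computer generation of random variables. J. Amer. Statist. Assoc. *76*, 446–451 (1981).

[15] Kur, G., Dagan, Y., Rakhlin, A.: Optimality of maximum likelihood for log–concave density estimation and bounded convex regression. arXiv:1903.05315 (2019).

[16] Lenstra, H. W.: Integer programming with a fixed number of variables. Math. Oper. Res. *8*, 538–548 (1983).

[17] Lewis, P. A. W., Shedler, G. S.: Simulation of nonhomogeneous Poisson processes by thinning. Naval Res. Logist. Quart. *26*, 403–413 (1979).

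[18] Leydold, J.: A rejection technique for sampling from log–concave multivariate distributions. ACM Trans. Model. Comput. Simul. *8*, 254–280 (1998).

[19] Minh, D. L.: Generating gamma variates. ACM Trans. Math. Software *14*, 261–266 (1988).

[20] Zechner, H., Stadlober, E.: Generating beta variates via patchwork rejection. Computing *50*, 1–18 (1993).
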